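# A SHORT PROOF OF STRONG CONVERGENCE FOR INERTIAL HYBRID AND SHRINKING PROJECTION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Xu and Li proved that their inertial hybrid and shrinking projection algorithms converge strongly to the fixed point nearest to the starting point. The setting is a strict pseudo-contraction that has a fixed point in a closed convex subset of a Hilbert space and maps this subset into itself. The inertial parameters are bounded, the relaxation parameters are below one, and the mapping must be defined at the extrapolated points. We give a short self-contained proof that uses no weak convergence, subsequences or demiclosedness principle. A single inequality for the asymptotic center of the iterates shows both that this center is a fixed point and that the iterates converge to it. The argument also covers two algorithms without extrapolating step, for nonexpansive mappings and relaxation parameters bounded away from zero.

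*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Hybrid projection, shrinking projection, inertial algorithm, strict pseudo-contraction, asymptotic center.

## 1. Introduction

Let $H$ be a real Hilbert space and let $D\subset H$. A mapping $T:D\to H$ is a *$\tau$-strict pseudo-contraction*, where $0\le\tau<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\tau\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in D.$$
For $\tau=0$ it is *nonexpansive*. Mann's iteration for such mappings may converge only weakly, and projection steps are a standard remedy. The idea goes back to Haugazeau [10] and was developed into a general principle by Bauschke and Combettes [4]. Nakajo and Takahashi [16] studied the hybrid projection method for nonexpansive mappings, and Marino and Xu [14] extended it to strict pseudo-contractions. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [17]. Dong, Yuan, Cho and Rassias [8] added inertia to the hybrid method in the nonexpansive case. Tan, Xu and Li [18] then treated both methods for strict pseudo-contractions, with arbitrary bounded inertial parameters. Their main result is [18, Theorem 3.1].

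The proofs for the hybrid method that we know in Hilbert space pass through the weak topology. The one in [18] imports the Lipschitz estimate, the demiclosedness principle and the convexity of the fixed point set from [14], and a weak-to-strong convergence lemma from [15]. The most economical route known to us is the abstract Haugazeau principle; see [4], the compact proof in [1, Proposition 2.1], and Chancelier's application to strict pseudo-contractions [6]. On this route one shows that the residuals vanish, extracts weak cluster points, and applies demiclosedness. One then identifies the cluster points by weak lower semicontinuity, deduces weak convergence, and upgrades it by the Kadec–Klee property. For the shrinking method there is a direct Cauchy argument, as in Bauschke, Chen and Wang [3]. It relies on nested sets, which the hybrid method does not have.

In this paper we replace that whole chain by one inequality. If $C$ is closed and convex, $\{x_n\}\subset C$ is bounded and $f(z)=\limsup_n\|x_n-z\|^2$, then some $q\in C$ satisfies
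$$f(q)+\|z-q\|^2\le f(z),\qquad\forall z\in C.$$
For the iterates of the algorithm, the choice $z=\tau q+(1-\tau)Tq$ gives $Tq=q$. The choice $z=x_0$ then gives $f(q)=0$, which is strong convergence. The inequality has the same proof as the projection theorem, and contains that theorem as the case of a constant sequence.

The ingredients are classical. The point $q$ is Edelstein's asymptotic center [9], and its fixed point property is his idea. Following Lim [12], asymptotic centers also serve as a substitute for weak limits in geodesic spaces; see [2], and [11] for projection methods in such a setting. The reduction to a nonexpansive mapping comes from Browder and Petryshyn [5], the description of the cutting half-spaces is in [6, Lemma 1], and the monotonicity estimates are Haugazeau's. Our contribution is the way the proof is finished, by testing the center of the whole sequence against $x_0$. We have not seen this argument used for the hybrid method.

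Section 2 contains two lemmas. Section 3 proves Theorems 3.1 and 3.2 of [18], and Section 4 proves Theorems 4.1 and 4.2 of [18]. The proofs rely on no cited result. Section 5 gives two examples concerning the statements in [18].

## 2. Preliminaries

We use the identity
$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2,\qquad a,b\in H,\ t\in\mathbb R.\tag{2.1}$$

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex, let $\{u_n\}\subset H$ be bounded, and put $f(z)=\limsup_n\|u_n-z\|^2$. Then there is $q\in K$ such that*
$$f(q)+\|z-q\|^2\le f(z),\qquad\forall z\in K.\tag{2.2}$$

*Proof.* Let $m=\inf_Kf$. For $y,z\in K$ and $0<t<1$, (2.1) gives
$$m\le f((1-t)y+tz)\le(1-t)f(y)+tf(z)-t(1-t)\|y-z\|^2.$$
The case $t=1/2$ shows that a minimizing sequence is Cauchy. Its limit $q\in K$ satisfies $f(q)=m$, since $\sqrt f$ is $1$-Lipschitz. Now take $y=q$, subtract $(1-t)m$, divide by $t$, and let $t\to0$. □

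For a constant sequence $u_n=x$, the lemma says that $K$ has a unique point $P_Kx$ nearest to $x$, and that
$$\|P_Kx-x\|^2+\|z-P_Kx\|^2\le\|z-x\|^2,\qquad\forall z\in K.\tag{2.3}$$

**Lemma 2.2.** *Let $0\le\tau<1$ and $\psi<1$, let $T:D\to H$, and put $S=\tau I+(1-\tau)T$.*

(i) *$T$ is a $\tau$-strict pseudo-contraction if and only if $S$ is nonexpansive.*

(ii) *If $w\in D$, $z\in H$ and $y=\psi w+(1-\psi)Tw$, then*
$$\|y-z\|^2\le\|w-z\|^2+(1-\psi)(\tau-\psi)\|w-Tw\|^2\iff\|Sw-z\|\le\|w-z\|.$$

*Proof.* By (2.1),
$$\|\psi a+(1-\psi)b\|^2-\|a\|^2-(1-\psi)(\tau-\psi)\|a-b\|^2=(1-\psi)\big(\|b\|^2-\|a\|^2-\tau\|a-b\|^2\big).$$
For (i), take $\psi=\tau$, $a=u-v$ and $b=Tu-Tv$, where $u,v\in D$. For (ii), take $a=w-z$ and $b=Tw-z$. The sign of the left side is the same for all $\psi<1$, and at $\psi=\tau$ the left side equals $\|Sw-z\|^2-\|w-z\|^2$. □

## 3. Inertial hybrid and shrinking projection algorithms

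From now on $C\subset H$ is nonempty, closed and convex, $C\subset D\subset H$, and $T:D\to H$ satisfies
$$T(C)\subset C,\qquad F:=\{z\in C:Tz=z\}\ne\emptyset.$$
The setting of [18] is $D=C$. The algorithms make sense only if the points at which they evaluate $T$ lie in $D$. This is tacit in [18], and we state it explicitly. It is automatic when $D=H$; see also Example 5.1.

**Theorem 3.1.** *Let $T$ be a $\tau$-strict pseudo-contraction, let $\{\delta_n\}\subset\mathbb R$ be bounded, and let $\psi_n<1$ for all $n$. Given $x_{-1},x_0\in C$, define for $n\ge0$*
$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_n=\psi_nw_n+(1-\psi_n)Tw_n,\\
C_n=\{z\in C:\|y_n-z\|^2\le\|w_n-z\|^2+(1-\psi_n)(\tau-\psi_n)\|w_n-Tw_n\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_n-x_0\rangle\le0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}\tag{3.1}$$
*where each $w_n$ is assumed to lie in $D$. Then all the projections exist, and $\{x_n\}$ converges strongly to $P_Fx_0$, the unique point of $F$ nearest to $x_0$.*

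*Proof.* The mapping $S=\tau I+(1-\tau)T$ is nonexpansive by Lemma 2.2(i). It maps $C$ into $C$ and has the same fixed points as $T$.

**Step 1.** *The iterates exist and satisfy*
$$\|Sw_n-x_{n+1}\|\le\|w_n-x_{n+1}\|,\tag{3.2}$$
$$\|x_n-x_0\|^2+\|z-x_n\|^2\le\|z-x_0\|^2,\qquad\forall z\in F\cup\{x_{n+1}\}.\tag{3.3}$$

By Lemma 2.2(ii), $C_n=\{z\in C:\|Sw_n-z\|\le\|w_n-z\|\}$, so $F\subset C_n$. Expanding the squares shows that $Q_n$ consists of the points $z\in C$ satisfying the inequality in (3.3). Both sets are cut out of $C$ by an affine inequality, so they are closed and convex. We have $F\subset C=Q_0$. If $F\subset Q_n$, then $x_{n+1}$ exists, and (2.3) gives $F\subset C_n\cap Q_n\subset Q_{n+1}$. This induction and $x_{n+1}\in C_n\cap Q_n$ prove the claim.

**Step 2.** *$\{x_n\}$ is bounded and $\varepsilon_n:=\|x_{n+1}-w_n\|\to0$.*

Taking $z\in F$ in (3.3) shows that $\{x_n\}$ is bounded. Taking $z=x_{n+1}$ and telescoping then gives $\sum_n\|x_{n+1}-x_n\|^2<\infty$. Hence $\varepsilon_n\le\|x_{n+1}-x_n\|+|\delta_n|\,\|x_n-x_{n-1}\|\to0$.

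**Step 3.** *$x_n\to P_Fx_0$.*

Let $f(z)=\limsup_n\|x_n-z\|^2$, and let $q\in C$ be given by Lemma 2.1 with $K=C$. By (3.2),
$$\|x_{n+1}-Sq\|\le\|x_{n+1}-Sw_n\|+\|w_n-q\|\le2\varepsilon_n+\|x_{n+1}-q\|.$$
Thus $f(Sq)\le f(q)$, and (2.2) with $z=Sq$ gives $Sq=q$.

Since $q\in F$, (3.3) gives $f(x_0)\le\|q-x_0\|^2$. Now (2.2) with $z=x_0$ gives
$$\limsup_n\|x_n-q\|^2=f(q)\le f(x_0)-\|q-x_0\|^2\le0.$$
So $x_n\to q$. Letting $n\to\infty$ in (3.3) with $z\in F$ shows that $q$ is the unique point of $F$ nearest to $x_0$. □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, put $C_0=C$ and replace the last three lines of (3.1) by*
$$\begin{cases}
C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|w_n-z\|^2+(1-\psi_n)(\tau-\psi_n)\|w_n-Tw_n\|^2\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}$$
*Then all the projections exist, and $\{x_n\}$ converges strongly to $P_Fx_0$.*

*Proof.* By Lemma 2.2(ii), $C_{n+1}=\{z\in C_n:\|Sw_n-z\|\le\|w_n-z\|\}$. Hence every $C_n$ is closed, convex and contains $F$, and (3.2) holds. Since $x_n=P_{C_n}x_0$ and $F\cup\{x_{n+1}\}\subset C_n$, (2.3) gives (3.3). Steps 2 and 3 use the sets only through (3.2) and (3.3), so they apply unchanged. □

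**Remark 3.3.** (i) Theorems 3.1 and 3.2 of [18] are the case $D=C$, $\psi_n\in(0,1)$. By Lemma 2.2(ii), the sequence $\{x_n\}$ does not depend on $\{\psi_n\}$.

(ii) Step 3 replaces the residual estimate, weak compactness, demiclosedness, weak lower semicontinuity and the Kadec–Klee property. The closedness and convexity of $F$ are not needed either. Completeness of $H$ enters only in Lemma 2.1, whose constant case is needed anyway to define the algorithms.

## 4. Algorithms without extrapolating step

The next two algorithms were proposed in [18], following Malitsky and Semenov [13] and Dong and Lu [7]. They evaluate $T$ at an auxiliary point $y_n$. Theorems 4.1 and 4.2 of [18] follow by taking $D=C$ and $c=\sigma/(1+\sigma)$, with $\sigma\in(0,1)$, below.

**Theorem 4.1.** *Let $T$ be nonexpansive, let $\{\delta_n\}\subset\mathbb R$ be bounded, and let $0<c\le\psi_n<1$ for all $n$. Given $x_{-1},x_0,y_0\in C$, define for $n\ge0$*
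$$\begin{cases}
w_n=x_n+\delta_n(x_n-x_{n-1}),\\
y_{n+1}=\psi_nw_n+(1-\psi_n)Ty_n,\\
B_n=\{z\in C:\|y_{n+1}-z\|^2\le\psi_n\|w_n-z\|^2+(1-\psi_n)\|y_n-z\|^2\\
\hspace{9em}-\psi_n(1-\psi_n)\|w_n-Ty_n\|^2\},
\end{cases}$$
*where each $y_n$ is assumed to lie in $D$. Let either $x_{n+1}=P_{B_n\cap Q_n}x_0$ for all $n$, with $Q_n$ as in (3.1), or $x_{n+1}=P_{B_0\cap\dots\cap B_n}x_0$ for all $n$. Then all the projections exist, and $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_Fx_0$.*

*Proof.* By (2.1), $B_n=\{z\in C:\|Ty_n-z\|\le\|y_n-z\|\}$. As in Section 3, the iterates therefore exist and satisfy (3.3) and
$$\|Ty_n-x_{n+1}\|\le\|y_n-x_{n+1}\|.$$
By Step 2, $\{x_n\}$ is bounded and $\eta_n:=\|x_{n+1}-w_n\|+\|x_{n+1}-x_n\|\to0$. For $e_n=\|y_n-x_n\|$ we obtain
$$e_{n+1}\le\psi_n\|w_n-x_{n+1}\|+(1-\psi_n)\|y_n-x_{n+1}\|\le(1-c)e_n+\eta_n.$$
Hence $e_n\le(1-c)^{n-N}e_N+c^{-1}\sup_{k\ge N}\eta_k$ for $n\ge N$, so $e_n\to0$ and $\|x_{n+1}-y_n\|\to0$. Step 3, with $S=T$ and $y_n$ in place of $w_n$, gives $x_n\to P_Fx_0$. Since $e_n\to0$, the sequence $\{y_n\}$ has the same limit. □

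## 5. Examples

**Example 5.1.** An extrapolated point can leave $C$. For $C=[0,1]$, $x_{-1}=1$, $x_0=0$ and $\delta_0=1$ we get $w_0=-1$. So the requirement $w_n\in D$ is needed for (3.1) to be defined.

It can always be met by extending the mapping. Let $T:C\to C$ be a $\tau$-strict pseudo-contraction, let $S$ be as in Lemma 2.2, and put
$$\widetilde T=(1-\tau)^{-1}(SP_C-\tau I):H\to H.$$
Then $\widetilde T=T$ on $C$. Since $SP_C$ is nonexpansive, $\widetilde T$ is a $\tau$-strict pseudo-contraction by Lemma 2.2(i). Theorems 3.1 and 3.2 apply to it with $D=H$ and the same set $F$.

**Example 5.2.** Theorems 4.4 and 4.5 of [18] concern a further variant, in which $y_{n+1}=\psi_ny_n+(1-\psi_n)Tw_n$ and $T$ is nonexpansive. As noted in [18, Remark 4.6], its sequence $\{x_n\}$ is that of Section 3 with $\tau=0$, so it converges strongly to $P_Fx_0$.

The accompanying assertion that $y_n\to P_Fx_0$ is false under the assumptions made there. Take $H=C=\mathbb R$, $T=I$, $x_{-1}=x_0=0$, $y_0=1$ and $\psi_n=1-2^{-n-2}$. Then $x_n=w_n=0=P_Fx_0$ for all $n$, while
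$$y_n=\prod_{k<n}\psi_k\ge1-\sum_{k\ge0}2^{-k-2}=\frac12.$$
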